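\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step (#1):} \emph{#2}}

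\begin{document}
\title[Tracking in measure and a delay criterion]{Tracking in measure and a delay criterion for steering all mild solutions of fractional non-instantaneous impulsive systems with bounded nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, non-instantaneous impulses, state-dependent delay, fractional evolution equation, non-uniqueness}
\subjclass[2020]{93B05, 34K37, 34K45, 34K43}

\begin{abstract}
We study Caputo evolution equations of order $0<\alpha<1$ with non-instantaneous impulses and state-dependent delay in a Banach space. We assume that the generator has compact resolvent, the linear part is approximately controllable, the impulses are jointly continuous, and the nonlinearity is continuous in the trajectory and bounded by an $\LL^p$ function of time, $p>1/\alpha$. We first show that a controlled mild solution can approach prescribed targets while following any prescribed path between the impulses, up to an arbitrarily small error outside a time set of arbitrarily small measure. This strengthens a theorem of Arora, Mohan and Dabas, and it needs no reflexivity, no restriction $\alpha>1/2$, and no boundedness or compactness of the impulses. Since mild solutions need not be unique, we then ask whether one control can steer all of them at the ends of the non-impulsive intervals. The answer depends on the delay. For delays that are nondecreasing in the norm of the present state, we give a necessary and sufficient condition for this to be possible for every nonlinearity that is uniformly continuous on a weighted $\LL^1$ phase space and vanishes during the impulses. An application is given to a fractional heat equation with one scalar control.
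\end{abstract}
\maketitle

\section{Introduction}\label{intro}

An intervention in an evolving system often takes time to complete, as the absorption of a drug does. Hern\'andez and O'Regan \cite{HO} modelled such interventions by non-instantaneous impulses, which prescribe the state on whole time intervals. Many of these systems also have memory, carried by a fractional derivative or by a delay whose length is set by the state. In the population model of \cite{AFW}, for instance, the time to maturity increases with the size of the population.

In infinite dimensions the natural control objective is approximate controllability. The standard approach combines a resolvent of the controllability operator with a fixed point theorem (cf. \cite{M1}). Arora, Mohan and Dabas \cite[Theorem 4.3]{AMD} carried it out for fractional systems with non-instantaneous impulses and state-dependent delay. They assume $\frac12<\alpha<1$, a reflexive state space with strictly convex dual, a Hilbert control space, a compact semigroup, a bounded nonlinearity, and bounded, completely continuous impulses. Later work on related inclusions also relies on the geometry of the space: see \cite{KDP} for super-reflexive spaces and \cite{JAM} for spaces with uniformly convex dual. For the additional requirement that finitely many terminal conditions hold exactly, see \cite{Zu,M2}.

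Results of this kind leave two questions open. The first concerns the states before the final time. Tracking a whole path in norm fails in general, even for controllable linear systems (cf. \cite{RT,ZZ} and Remark \ref{remtrack}). The second comes from the lack of uniqueness. A fixed point argument gives a control together with \emph{one} mild solution that ends near the target, and says nothing about the other solutions for that control. Ke \cite{Ke} treated functional equations without uniqueness by multivalued fixed point methods, and Khapalov \cite{Kh} examined the actual steering of a one-dimensional reaction-diffusion equation with non-unique solutions. We know of no earlier work that determines which delays allow all solutions to be steered at once.

We consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm{D}_{0,t}^{\alpha}x(t)&=\A x(t)+\B u(t)+f(t,x(t),x_{\rho(t,x_t)}),\quad t\in J_0:=\bigcup_{k=0}^m(\tau_k,t_{k+1}],\\
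x(t)&=h_k(t,x(t_k^-)),\quad t\in(t_k,\tau_k],\ k=1,\dots,m,\\
x_0&=\psi\in\mathfrak{B},
\end{aligned}
\right.
\end{equation}
on $J=[0,T]$, where
\begin{itemize}
\item ${}^C\mathrm{D}_{0,t}^{\alpha}$ is the Caputo derivative of order $0<\alpha<1$;
\item $\A$ generates a $\CC_0$-semigroup $\T(t)$ on a real Banach space $\X\ne\{0\}$, and $\B$ is a bounded linear operator from a real Banach space $\UU$ into $\X$;
\item $0=t_0=\tau_0<t_1<\dots<t_{m+1}=T$, with $m\geq0$, $t_k\le\tau_k\le t_{k+1}$ and $\tau_m<T$;
\item $x_t(\theta)=x(t+\theta)$, $\theta\le0$, belongs to a phase space $\mathfrak B$;
\item $f:J\times\X\times\mathfrak B\to\X$, $\rho:J\times\mathfrak B\to(-\infty,T]$ and $h_k:[t_k,\tau_k]\times\X\to\X$.
\end{itemize}
The system of \cite{AMD} is the case in which $f$ does not depend on its second argument. Our standing hypotheses (Assumption \ref{ass}) are approximate controllability of the linear part, a compact resolvent, a continuous nonlinearity bounded by an $\LL^p$ function of time with $p>1/\alpha$, and jointly continuous impulses. Under them we prove the following.

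\begin{enumerate}
\item[(A)] \emph{Tracking in measure} (Theorem \ref{track}). Given a measurable path on $J_0$ and $\varepsilon>0$, some controlled mild solution stays within $\varepsilon$ of the path outside a set of measure less than $\varepsilon$. It also comes within $\varepsilon$ of prescribed targets at the ends of the non-impulsive intervals, and it matches any given finite-dimensional projection of the final target exactly.
\item[(B)] \emph{A criterion on the delay} (Theorem \ref{crit}). Let $\rho(t,x_t)=\varrho(t,x(t))\le t$, where $\varrho$ is continuous and the delay $t-\varrho(t,\xi)$ is a nondecreasing function of $\|\xi\|$. Consider the nonlinearities that vanish outside $J_0$ and are uniformly continuous on a weighted $\LL^1$ phase space. For each of them one control steers \emph{all} mild solutions near these targets if and only if every $\tau\in\bigcup_k[\tau_k,t_{k+1})$ has a right neighbourhood on which $\inf_\xi\varrho(t,\xi)\le\tau$ almost everywhere.
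\item[(C)] \emph{Memory that is continuous in measure} (Theorem \ref{all}). The sufficiency in (B) follows from a more general theorem. Under the structural hypothesis (H4), it also admits memory terms with vanishing delay that are uniformly continuous for convergence in measure. It covers systems for which no control gives a unique solution (Remark \ref{nonuniq}).
\end{enumerate}
The bound on the nonlinearity is kept throughout, and we do not claim that one control achieves both (A) and (B).

Several ideas in the proofs come from other sources. Time analyticity was used for approximate controllability of fractional diffusion in \cite{FY}. Treating the nonlinearity through a compact family of affine perturbations is classical (cf. \cite{NS}), and correcting the state on a short final interval is the method of \cite{BG}. Our oscillating inputs are a form of dither \cite{ZS,IJJV}, related to regularization by noise \cite{Da}. Lemma \ref{avg} uses Day's convexity argument \cite{Day} and Markov--Kakutani averaging. Lemma \ref{dither} adapts the concentration argument for groups of measurable maps \cite{Gl,PS} to functionals that are merely continuous in the present state. The counterexample in Theorem \ref{crit} is modelled on Tsirelson's equation \cite{Ts}.

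Section \ref{pre} fixes the notation and the assumptions. Section \ref{Linear} shows that the trajectories of the linear system are dense for convergence in measure. Section \ref{semilinear} proves (A)--(C), and Section \ref{application} treats an example.

\section{Preliminaries}\label{pre}

We write $|E|$ for the Lebesgue measure of $E\subset\R$, $\one_E$ for its indicator, and $\CC_b(\X)$ for the bounded continuous real functions on $\X$ with the supremum norm. If $E$ is a finite union of bounded intervals, $\LL^0(E;\X)$ is the space of strongly measurable functions, modulo null sets, with the metric
\[
d_E(y,y')=\int_E\min\{1,\|y(t)-y'(t)\|\}\dd t
\]
of convergence in measure. Step functions are dense in it. For an open set $O\subset\R$, $\D(O)$ is the space of finite sums $\sum_i\phi_iv_i$ with $\phi_i\in\CC_c^\infty(O)$ and $v_i\in\UU$. We put $\D=\D\big(\bigcup_k(\tau_k,t_{k+1})\big)$. All controls constructed for \eqref{sys} belong to $\D$.

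With the Wright probability density $\varphi_\alpha$ used in \cite{AMD,ZJ}, set
\[
\T_\alpha(t)=\int_0^\infty\varphi_\alpha(r)\T(t^\alpha r)\dd r,\qquad
\widehat\T_\alpha(t)=\alpha\int_0^\infty r\varphi_\alpha(r)\T(t^\alpha r)\dd r,\qquad
P(t)=t^{\alpha-1}\widehat\T_\alpha(t).
\]
The following facts are standard (see \cite{Ba,ZJ}). The families $\T_\alpha$ and $\widehat\T_\alpha$ are strongly continuous and exponentially bounded on $[0,\infty)$, with $\T_\alpha(0)=\mathrm I$ and $\widehat\T_\alpha(0)=\mathrm I/\Gamma(\alpha)$. The Laplace transform of $P$ is $(\lambda^\alpha-\A)^{-1}$ for large $\lambda$.

\begin{lem}\label{kernel}
The function $P$ extends holomorphically, in the operator norm, to a sector around $(0,\infty)$. If $\A$ has compact resolvent, then $P(t)$ is compact for $t>0$.
\end{lem}
\begin{proof}
Complexify $\X$ and fix $\frac\pi2<\theta<\min\{\pi,\frac{\pi}{2\alpha}\}$. If $\lambda_0>0$ is large, then on the sector $|\arg(\lambda-\lambda_0)|\le\theta$ we have $\operatorname{Re}\lambda^\alpha\ge\cos(\alpha\theta)|\lambda|^\alpha$, and the Hille--Yosida estimate gives $\|(\lambda^\alpha-\A)^{-1}\|\le C|\lambda|^{-\alpha}$. Laplace inversion along the boundary $\mathcal C$ of this sector yields
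\[
P(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}(\lambda^\alpha-\A)^{-1}\dd\lambda .
\]
The integral converges in operator norm, locally uniformly for $|\arg t|<\theta-\frac\pi2$. Both assertions follow.
\end{proof}

Let $\PC$ be the Banach space, with norm $\|\cdot\|_\infty$, of functions $J\to\X$ that are continuous on $[0,t_1]$ and on each $(t_k,t_{k+1}]$ and have right limits at the points $t_k$. Let $\PC_\psi=\{x\in\PC:x(0)=\psi(0)\}$. For a function $x$ on $J$, $\tilde x$ denotes its extension by $\psi$ to negative times. We put
\[
F(t,x)=f(t,x(t),\tilde x_{\rho(t,\tilde x_t)}),\qquad F(x)=F(\cdot,x),\qquad (Qg)(t)=\int_0^tP(t-s)g(s)\dd s .
\]
We use the solution concept of \cite[Definition 2.6]{AMD}.

\begin{Def}[Mild solution]
A function $x\in\PC_\psi$ is a \emph{mild solution} of \eqref{sys} for the control $u$ if, with $g=\B u+F(x)$,
\[
x(t)=\begin{cases}
\T_\alpha(t)\psi(0)+(Qg)(t),&t\in[0,t_1],\\
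h_k(t,x(t_k)),&t\in(t_k,\tau_k],\ k\ge1,\\
\T_\alpha(t-\tau_k)h_k(\tau_k,x(t_k))+(Qg)(t)-(Qg)(\tau_k),&t\in(\tau_k,t_{k+1}],\ k\ge1.
\end{cases}
\]
\end{Def}

\subsection{Phase space}
In most of the paper $\mathfrak B$ is any phase space for which $F$ is defined, since it enters only through $F$. In Theorem \ref{crit} and Section \ref{application} we use the space from the application in \cite{AMD}. For $\nu>0$, $\mathfrak B_\nu$ consists of the strongly measurable $\phi:(-\infty,0]\to\X$ with finite seminorm
\[
\|\phi\|_{\mathfrak B_\nu}=\int_{-\infty}^0e^{\nu\theta}\|\phi(\theta)\|\dd\theta .
\]
With the convention $\sup\emptyset=0$, we have
\begin{equation}\label{phase}
\|\tilde x_s-\tilde x'_s\|_{\mathfrak B_\nu}\le\nu^{-1}\sup_{0\le r\le s}\|x(r)-x'(r)\|,\qquad s\le T,\ x,x'\in\PC_\psi .
\end{equation}
By \eqref{phase} and the continuity of translations in $\LL^1$, the map $(s,x)\mapsto\tilde x_s$ is continuous from $(-\infty,T]\times\PC_\psi$ into $\mathfrak B_\nu$.

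\subsection{Solution operators and assumptions}
\begin{Ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(H0)] The span of $\{\T(t)\B v:t\ge0,\ v\in\UU\}$ is dense in $\X$.
\item[(H1)] The operator $\A$ has compact resolvent.
\item[(H2)] The function $F(\cdot,x)$ is strongly measurable for each $x\in\PC_\psi$, and $F(t,\cdot)$ is continuous on $\PC_\psi$ for a.e. $t$. There are $p\in(1/\alpha,\infty)$ and $\gamma\in\LL^p(J;\R^+)$ with $\|F(t,x)\|\le\gamma(t)$.
\item[(H3)] Each $h_k$ is continuous on $[t_k,\tau_k]\times\X$.
\end{enumerate}
\end{Ass}

\begin{rem}
By Lemma \ref{point}, (H0) expresses approximate controllability of the linear system. In the setting of \cite{AMD} this is equivalent to their resolvent condition \cite[Lemma 3.4]{AMD}. A compact semigroup satisfies (H1), and the bound on $f$ in \cite[Theorem 4.3]{AMD} gives the bound in (H2) with $p=2$. The continuity hypotheses in \cite{AMD} are listed variable by variable. We state them in the joint form that is used in Steps (2) and (3) of the existence proof there. Note that (H1) makes $\X$ separable, because a compact operator on $\X$ then has dense range.
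\end{rem}

For $g\in\LL^p(J;\X)$ define $Lg\in\PC$ by
\[
(Lg)(t)=(Qg)(t)-(Qg)(\tau_k)\ \text{ on }(\tau_k,t_{k+1}],\qquad (Lg)(t)=0\ \text{ on }J\setminus J_0 .
\]
The value $(Lg)(t)$ depends only on $g|_{[0,t]}$. For $v\in\PC$ define $S[v]\in\PC$ recursively. Put $S[v](t)=\T_\alpha(t)\psi(0)$ on $[0,t_1]$ and, with $\xi_k=S[v](t_k)+v(t_k)$,
\[
S[v](t)=h_k(t,\xi_k)\ \text{ on }(t_k,\tau_k],\qquad S[v](t)=\T_\alpha(t-\tau_k)h_k(\tau_k,\xi_k)\ \text{ on }(\tau_k,t_{k+1}].
\]
By (H3), $S[v]$ is a continuous function of $(v(t_1),\dots,v(t_m))\in\X^m$. Its restriction to $[0,t_{k+1}]$ depends only on $v(t_1),\dots,v(t_k)$. Induction on $k$ shows that $x$ is a mild solution for $u$ if and only if
\begin{equation}\label{fix}
x=v+S[v],\qquad v=L(\B u+F(x)).
\end{equation}
Let $\K$ be the closure in $\PC$ of the convex set $\{Lg:\|g(t)\|\le\gamma(t)\text{ a.e.}\}$.

\begin{lem}\label{comp}
Assume (H1), and let $p,\gamma$ be as in (H2). Then $L:\LL^p(J;\X)\to\PC$ is compact, and so $\K$ is compact. For every $\delta>0$ there are $\lambda>0$ and step functions $k_1,\dots,k_q:J\to\X^*$ such that the following hold for all strongly measurable $g$ with $\|g(t)\|\le2\gamma(t)$ a.e.:
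\begin{enumerate}
\item[(i)] if $|E|\le2\lambda$, then $\|L(\one_Eg)\|_\infty\le\delta$;
\item[(ii)] if $\big|\int_J\langle g(t),k_i(t)\rangle\dd t\big|\le1$ for all $i$, then $\|Lg\|_\infty\le\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $p'$ be the conjugate exponent. Since $(\alpha-1)p'>-1$, Lemma \ref{kernel} shows that $P$ is a limit in $\LL^{p'}(0,T;\mathcal L(\X))$ of step functions whose values are compact operators. Convolution with such a step function is compact from $\LL^p(J;\X)$ to $\CC(J;\X)$ by the Arzel\`a--Ascoli theorem. By H\"older's inequality, $Q$ is a norm limit of these convolutions. Hence $Q$ and $L$ are compact. Assertion (i) follows from $\|L(\one_Eg)\|_\infty\le2\|L\|\,\|\one_E\gamma\|_{\LL^p}$.

For (ii), cover the compact set $\{v\in2\K:\|v\|_\infty\ge\delta\}$ by finitely many open sets $\{v:|\langle v(s_i),x_i^*\rangle|>2\}$, with $s_i\in J$ and $x_i^*\in\X^*$. As $P$ is norm continuous, $\langle(Lg)(s_i),x_i^*\rangle=\int_J\langle g,k_i'\rangle\dd t$ for some $k_i'\in\LL^{p'}(J;\X^*)$. Choose step functions $k_i$ with $2\|\gamma\|_{\LL^p}\|k_i-k_i'\|_{\LL^{p'}}\le1$. Under the hypothesis of (ii), $Lg\in2\K$ lies in none of the covering sets.
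\end{proof}

\section{Linear Control Problem}\label{Linear}

For $u\in\D(\R)$, the response of the linear system ${}^C\mathrm D^\alpha y=\A y+\B u$ started from rest is
\[
y_u(t)=\int_{-\infty}^tP(t-s)\B u(s)\dd s .
\]
It is continuous and vanishes to the left of the support of $u$. The map $u\mapsto y_u$ commutes with translations.

\begin{lem}\label{point}
Let $a<b$. The set $\{y_u(b):u\in\D((a,b))\}$ is dense in $\X$ if and only if (H0) holds.
\end{lem}
\begin{proof}
The set lies in the closure of the span in (H0), which gives necessity. Conversely, let $x^*$ annihilate the set and let $v\in\UU$. Then $\langle P(t)\B v,x^*\rangle=0$ on $(0,b-a)$, hence on $(0,\infty)$ by Lemma \ref{kernel}. Taking Laplace transforms gives $\langle(\mu-\A)^{-1}\B v,x^*\rangle=0$ for large $\mu$. Thus $\langle\T(t)\B v,x^*\rangle=0$ for all $t\ge0$, and (H0) gives $x^*=0$.
\end{proof}

A fractional system does not forget a control when its state returns to zero. However, the later effect of any control can be reproduced approximately, and therefore cancelled, from an arbitrarily short interval.

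\begin{lem}\label{erase}
Let $a<b<c$, $u\in\D((-\infty,b))$ and $\delta>0$. There is $u'\in\D((a,b))$ with $\|y_u-y_{u'}\|<\delta$ on $[b,c]$.
\end{lem}
\begin{proof}
Let $\Lambda\in\CC([b,c];\X)^*$ annihilate $y_{u'}|_{[b,c]}$ for all $u'\in\D((a,b))$. For $v\in\UU$, the function $\Lambda_v(s)=\Lambda(P(\cdot-s)\B v)$ is real analytic on $(-\infty,b)$ by Lemma \ref{kernel}. Moreover $\Lambda(y_{\phi v})=\int\phi\Lambda_v\dd s$ for $\phi\in\CC_c^\infty((-\infty,b))$. Hence $\Lambda_v$ vanishes on $(a,b)$, and therefore on $(-\infty,b)$. So $\Lambda(y_u)=0$, and the Hahn--Banach theorem gives the claim.
\end{proof}

\begin{theorem}\label{dense}
Assume (H0) and let $a<b$. The pairs $(y_u|_{(a,b)},y_u(b))$ with $u\in\D((a,b))$ are dense in $\LL^0((a,b);\X)\times\X$.
\end{theorem}
\begin{proof}
Let $Y$ be the closure in $\LL^0((a,b);\X)$ of the first components. It is a linear subspace. Fix $\xi\in\X$ and $\varepsilon>0$. By Lemma \ref{point} and continuity, there are $u_0\in\D((-1,0))$ and $\ell>0$ with $\|y_{u_0}-\xi\|<\varepsilon$ on $[0,\ell]$.

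Let $a<c<c'<b$ with $c'-c\le\ell$, and let $\delta>0$ be small. Lemma \ref{erase} gives first $u_1\in\D((c-\delta,c))$ and then $u_2\in\D((c',c'+\delta))$ with
\[
\|y_{u_1}-y_{u_0}(\cdot-c)\|<\delta\ \text{ on }[c,b],\qquad \|y_{u_2}-y_{u_1}\|<\delta\ \text{ on }[c'+\delta,b].
\]
Outside two intervals of length $\delta$, the function $y_{u_1-u_2}$ is within $\delta$ of $\one_{[c,c']}y_{u_0}(\cdot-c)$. Letting $\delta\to0$, we see that the latter function belongs to $Y$.

Any compact interval $I\subset(a,b)$ can be divided into intervals of length at most $\ell$. Adding the corresponding functions gives an element of $Y$ that is within $\varepsilon$ of $\one_I\xi$ almost everywhere. Hence $\one_I\xi\in Y$, and $Y=\LL^0((a,b);\X)$.

Finally, adding a control in $\D((b-\delta,b))$ moves the first component by at most $\delta$. By Lemma \ref{point} it can bring the second component as close as we wish to any point.
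\end{proof}

\begin{rem}\label{tri}
If $u\in\D((\tau_k,t_{k+1}))$, then $L\B u=0$ on $[0,\tau_k]$ and $L\B u=y_u$ on $(\tau_k,t_{k+1}]$. We may therefore apply Theorem \ref{dense} on these intervals in increasing order. Under (H0), it follows that $L\B u$, $u\in\D$, can approximate any element of $\LL^0(J_0;\X)$ and, at the same time, any values at the points $t_{k+1}$ with $\tau_k<t_{k+1}$.
\end{rem}

\section{Approximate Controllability of the Semilinear Impulsive System}\label{semilinear}

By \emph{targets} we mean vectors $\zeta_0,\dots,\zeta_m\in\X$, where $\zeta_k$ is the desired value of $x(t_{k+1})$. They are arbitrary, with one exception: if $\tau_k=t_{k+1}$, the impulse law forces us to take $\zeta_k=h_k(\tau_k,\zeta_{k-1})$. In particular, $\zeta_m$ is always arbitrary. Put
\[
e_0=\zeta_0-\T_\alpha(t_1)\psi(0),\qquad e_k=\zeta_k-\T_\alpha(t_{k+1}-\tau_k)h_k(\tau_k,\zeta_{k-1}),\quad k\ge1,
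\]
so that $e_k=0$ in the exceptional case. Let $S^\sharp$ be the function $S[v]$ obtained when $v(t_{k+1})=e_k$ for all $k$. Then $S^\sharp(t_{k+1})+e_k=\zeta_k$. By the continuity of $S$, there is a function $\kappa$ with $\kappa(\delta)\to0$ as $\delta\to0$ such that
\begin{equation}\label{kap}
\|v(t_{j+1})-e_j\|\le\delta\ \text{ for all }j<k\quad\Longrightarrow\quad\|S[v]-S^\sharp\|\le\kappa(\delta)\ \text{ on }[0,t_{k+1}].
\end{equation}

\begin{theorem}\label{exist}
Assume (H1)--(H3). For every $u\in\LL^p(J;\UU)$ the system \eqref{sys} has a mild solution.
\end{theorem}
\begin{proof}
By dominated convergence, $x\mapsto F(x)$ is continuous from $\PC_\psi$ to $\LL^p(J;\X)$. Hence $z\mapsto LF(v+S[v])$, where $v=L\B u+z$, maps the compact convex set $\K$ continuously into itself. Schauder's theorem gives a fixed point, and then \eqref{fix} holds.
\end{proof}

\begin{theorem}[Tracking in measure]\label{track}
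Assume (H0)--(H3). Let $\zeta_0,\dots,\zeta_m$ be targets, $x^\sharp\in\LL^0(J_0;\X)$, $\Pi:\X\to\R^d$ a bounded linear surjection, and $\varepsilon>0$. There are $u\in\D$ and a mild solution $x$ for $u$ such that
\[
\big|\{t\in J_0:\|x(t)-x^\sharp(t)\|\ge\varepsilon\}\big|<\varepsilon,\qquad\max_{0\le k\le m}\|x(t_{k+1})-\zeta_k\|<\varepsilon,\qquad\Pi x(T)=\Pi\zeta_m .
\]
In particular, \eqref{sys} is approximately controllable.
\end{theorem}
\begin{proof}
By Lemma \ref{point} there is a linear map $R:\R^d\to\D((\tau_m,T))$ with $\Pi y_{Rc}(T)=c$ for all $c$. Let $C$ be the norm of $L\B R\Pi:\X\to\PC$. Choose $\delta>0$ so that $\delta'=2\delta+\kappa(2\delta)$ satisfies $(1+C)\delta'<\varepsilon$.

Cover $\K$ by open balls of radius $\delta$ with centres $z_1,\dots,z_n\in\K$, and let $\chi_1,\dots,\chi_n$ be a subordinate continuous partition of unity on $\K$. By Remark \ref{tri} there are $u_i\in\D$ and sets $E_i$ with $|E_i|<\varepsilon/n$ such that
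\[
\|L\B u_i+z_i+S^\sharp-x^\sharp\|\le\delta\ \text{ on }J_0\setminus E_i,\qquad\|(L\B u_i+z_i)(t_{k+1})-e_k\|\le\delta\ \text{ for all }k.
\]
Let $E=\bigcup_iE_i$, so that $|E|<\varepsilon$. For $z\in\K$ put
\[
u^0(z)=\sum_i\chi_i(z)u_i,\qquad v^0(z)=L\B u^0(z)+z,\qquad x^0(z)=v^0(z)+S[v^0(z)].
\]
The function $v^0(z)$ is within $\delta$ of the convex combination $\sum_i\chi_i(z)(L\B u_i+z_i)$. By \eqref{kap}, $x^0(z)$ is therefore within $\delta'$ of $x^\sharp$ on $J_0\setminus E$, and within $\delta'$ of $\zeta_k$ at $t_{k+1}$. Now set
\[
u^1(z)=R\Pi\big(\zeta_m-x^0(z)(T)\big),\qquad x(z)=x^0(z)+L\B u^1(z).
\]
Since $\|L\B u^1(z)\|_\infty\le C\delta'$, the function $x(z)$ has the three required properties for every $z\in\K$.

As $L\B u^1(z)$ vanishes on $[0,\tau_m]$, we have $x(z)=v+S[v]$ with $v=L\B(u^0(z)+u^1(z))+z$. The continuous map $z\mapsto LF(x(z))$ of $\K$ into itself has a fixed point $z$. By \eqref{fix}, $x(z)$ is then a mild solution for $u=u^0(z)+u^1(z)$.
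\end{proof}

\begin{rem}\label{remtrack}
If $m=0$ or $h_m$ is bounded, then (H0) is also necessary for approximate controllability, because $x(T)$ stays within a bounded distance of the span in (H0).

Convergence in measure cannot be replaced by convergence in $\LL^1$. The system ${}^C\mathrm D^\alpha x_1=x_2$, ${}^C\mathrm D^\alpha x_2=u$, $x(0)=0$, in $\R^2$ satisfies (H0)--(H3). Here $x_1$ is the fractional integral of $x_2$, so $\|x_1\|_{\LL^1}\le C\|x_2\|_{\LL^1}$, and the path $t\mapsto(t,0)$ cannot be approximated in $\LL^1$.
\end{rem}

We turn to the steering of all mild solutions.

\begin{Def}
The system \eqref{sys} is \emph{strongly approximately controllable} if, for all targets and all $\varepsilon>0$, there is a control $u\in\LL^p(J;\UU)$ for which mild solutions exist and every mild solution satisfies $\max_k\|x(t_{k+1})-\zeta_k\|<\varepsilon$.
\end{Def}

For a continuous function $\varrho:J\times\X\to\R$ with $\varrho(t,\xi)\le t$, put
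\[
\varrho^+(t)=\limsup_{\|\xi\|\to\infty}\varrho(t,\xi),\qquad\varrho^-(t)=\inf_{\xi\in\X}\varrho(t,\xi).
\]
For a measurable function $\beta:J\to[-\infty,T]$ we consider the condition
\begin{enumerate}
\item[(W)] for every $k$ and every $\tau\in[\tau_k,t_{k+1})$ there is $\tau'>\tau$ such that $\beta\le\tau$ a.e. on $(\tau,\tau')$.
\end{enumerate}
It holds if $\beta(t)\le t-r$ for some $r>0$, but it also allows the delay to vanish. For $m=0$ and $T>1$, it holds for $t-|t-1|$ and fails for $t-\frac12|t-1|$.

The next hypothesis separates the dependence of $F$ on the present state, on the past up to time $\varrho$, and on the whole past seen in measure.
\begin{enumerate}
\item[(H4)] $F(t,x)=G(t,x(t),x,x)$, where $G:J\times\X\times\PC_\psi\times\LL^0(J;\X)\to\X$ is strongly measurable in $t$, is bounded in norm by $\gamma(t)$, vanishes for $t\notin J_0$, and has the following properties.
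\begin{enumerate}
\item[(i)] There are a continuous $\varrho$ with $\varrho(t,\xi)\le t$ and a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$ such that
\[
\|G(t,\xi,x,y)-G(t,\xi,x',y')\|\le\omega\Big(\sup_{0\le s\le\varrho(t,\xi)}\|x(s)-x'(s)\|+d_{[0,t]}(y,y')\Big).
\]
\item[(ii)] For fixed $t$, $x$ and $x^*\in\X^*$, the functions $\xi\mapsto\langle G(t,\xi,x,y),x^*\rangle$, $y\in\LL^0(J;\X)$, form a totally bounded subset of $\CC_b(\X)$.
\item[(iii)] The function $\varrho^+$ satisfies (W).
\end{enumerate}
\end{enumerate}
If $G$ does not depend on $y$, then (ii) asks only for weak continuity in $\xi$. If $G$ does not depend on $x$, we may take $\varrho\equiv-1$, and (iii) is automatic. The requirement that $G$ vanish outside $J_0$ switches the forcing off where the differential equation is not imposed.

We need two averaging lemmas.

\begin{lem}\label{avg}
Let $g_1,\dots,g_s\in\CC_b(\X)$, let $K\subset\X$ be compact, and let $R,\theta>0$. There is a finitely supported probability measure $\mu$ on $\{\|\xi\|>R\}$ such that
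\[
\max_i\max_{\eta\in K}\Big|\int\big(g_i(\xi+\eta)-g_i(\xi)\big)\dd\mu(\xi)\Big|<\theta .
\]
\end{lem}
\begin{proof}
Suppose not. Then the convex hull in $\CC(K)^s$ of the functions $\eta\mapsto(g_i(\xi+\eta)-g_i(\xi))_i$, $\|\xi\|>R$, has distance at least $\theta$ from $0$. The Hahn--Banach and Riesz theorems give finite signed measures $\nu_i$ on $K$ with
\[
\sum_i\int_K\big(g_i(\xi+\eta)-g_i(\xi)\big)\dd\nu_i(\eta)\ge\theta\qquad\text{for }\|\xi\|>R .
\]
By the Jordan decomposition, the left side is a finite sum $\sum_j\big((V_j-\mathrm I)\bar g_j\big)(\xi)$. Here $\bar g_j\in\CC_b(\X)$ and $(V_jg)(\xi)=\int g(\xi+\eta)\dd\pi_j(\eta)$ for probability measures $\pi_j$ on $K$.

The $V_j$ are commuting contractions of $\CC_b(\X)$. Hence $M_n=\prod_j\big(\frac1n\sum_{l=0}^{n-1}V_j^l\big)$ satisfies $\|M_n(V_j-\mathrm I)\|\le2/n$. The operator $M_n$ averages translates against a probability measure with compact support. Applying it to the inequality at a point of sufficiently large norm gives $\theta\le\frac2n\sum_j\|\bar g_j\|_\infty$. This is false for large $n$.
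\end{proof}

\begin{lem}\label{dither}
Let $\X$ be separable, let $I$ be a bounded interval, and give $\R^q$ the maximum norm. Let $H:I\times\X\times\LL^0(I;\X)\to\R^q$ be measurable in $t$, with $|H|\le\gamma_0(t)$ for some $\gamma_0\in\LL^1(I)$. Assume that
\[
|H(t,\xi,y)-H(t,\xi,y')|\le\omega(d_I(y,y')),
\]
with $\omega$ as in (H4), and that for each $t$ the functions $H(t,\cdot,y)$ form a totally bounded subset of $\CC_b(\X)^q$. Then
\[
\Psi(y)=\int_IH(t,y(t),y)\dd t
\]
is continuous on $\LL^0(I;\X)$. For every compact $\Z\subset\CC(\bar I;\X)$ and every $R>0$ there is a step function $w$ with $\|w(t)\|>R$ on $I$ and
\[
\sup_{z\in\Z}|\Psi(w+z)-\Psi(w)|<1 .
\]
\end{lem}
\begin{proof}
Continuity follows by passing to a.e. convergent subsequences and using dominated convergence. We may assume $0\in\Z$. Let $K=\{z(t):z\in\Z,\ t\in\bar I\}$, which is compact. Fix $\theta>0$ so small that
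\begin{equation}\label{theta}
4\theta|I|+|I|\,\omega(\sqrt\theta)+3\sqrt\theta\,|I|^2\omega(|I|)<\tfrac1{10}.
\end{equation}

\step{1}{A random step function.}
Take a $\theta$-net $\eta_1,\dots,\eta_l$ of $K$ and an integer $N>1/\theta$. Let $\mu_0$ be the law of $\sum_jn_j\eta_j$, where the $n_j$ are independent and uniform on $\{0,\dots,N-1\}$. Let $\mu=\mu_0*\mu'$, where $\mu'$ is any finitely supported probability measure. For every $\eta\in K$ there is a pair $(\xi,\xi')$, each with law $\mu$, such that
\begin{equation}\label{couple}
\E\min\{1,\|\xi+\eta-\xi'\|\}\le2\theta .
\end{equation}
Indeed, choose $j$ with $\|\eta-\eta_j\|\le\theta$, and obtain $\xi'$ from $\xi$ by replacing $n_j$ with $n_j+1$ modulo $N$. Put
\[
\Delta_\mu(t)=\sup_{\eta\in K,\ y}\Big|\int\big(H(t,\xi+\eta,y)-H(t,\xi,y)\big)\dd\mu(\xi)\Big|\le2\gamma_0(t).
\]
This function is measurable, since the supremum may be taken over a countable dense set.

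Fix $t$ and a finite $\theta$-net $\{g_i\}$ of the family $\{H(t,\cdot,y)\}_y$. Apply Lemma \ref{avg}, with a sufficiently large radius, to the components of the functions $\int g_i(\cdot+\xi)\dd\mu_0(\xi)$. This gives $\mu'$ such that $\mu=\mu_0*\mu'$ is supported in $\{\|\xi\|>R\}$ and $\Delta_\mu(t)\le3\theta$. The inequality in Lemma \ref{avg} is strict, so we may take $\mu'$ with rational weights and with atoms in a fixed countable dense set.

Hence there is a sequence $\mu_1,\mu_2,\dots$ of such measures $\mu$ with $\inf_j\Delta_{\mu_j}(t)\le3\theta$ for every $t$. Choose $n_0$ with $\int_I\min_{1\le j\le n_0}\Delta_{\mu_j}\dd t<4\theta|I|$. Let $\Sigma$ be the union of the supports of $\mu_1,\dots,\mu_{n_0}$, a finite set.

Divide $I$ into $n$ equal cells $I_1,\dots,I_n$. For each $i$, let $\mu^i\in\{\mu_1,\dots,\mu_{n_0}\}$ minimize $\int_{I_i}\Delta_{\mu}\dd t$. The cell averages of each $\Delta_{\mu_j}$ converge to it in $\LL^1(I)$. So, for large $n$,
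\begin{equation}\label{cells}
\sum_i\int_{I_i}\Delta_{\mu^i}(t)\dd t<4\theta|I| .
\end{equation}
Let $w=\sum_i\one_{I_i}\xi_i$, where the $\xi_i$ are independent with laws $\mu^i$.

\step{2}{The mean of $\Psi(w+z)$ hardly depends on $z$.}
Let $\hat w$ be an independent copy of $w$, and put
\[
M(z)=\E\int_IH(t,\hat w(t)+z(t),w+z)\dd t .
\]
Exchanging the values of $w$ and $\hat w$ on the cell containing $t$ preserves their joint law and moves $w$ by at most $|I|/n$ in $d_I$. Therefore $|\E\Psi(w+z)-M(z)|\le|I|\,\omega(|I|/n)$.

Conditioning on $w$ and using \eqref{cells}, we may replace $\hat w(t)+z(t)$ by $\hat w(t)$ in $M(z)$ at a cost of at most $4\theta|I|$. Next apply \eqref{couple} independently on each cell, with $\eta$ a value of $z$ on that cell. We obtain $w'$ with the law of $w$, with $(w,w')$ independent of $\hat w$, and with $\E\,d_I(w+z,w')\le3\theta|I|$. By equicontinuity this holds for all large $n$, uniformly in $z\in\Z$. By Markov's inequality, replacing $w+z$ by $w'$ costs at most $|I|\,\omega(\sqrt\theta)+3\sqrt\theta\,|I|^2\omega(|I|)$.

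These two replacements turn $M(z)$ into $M(0)$. By \eqref{theta}, for large $n$,
\begin{equation}\label{means}
|\E\Psi(w+z)-\E\Psi(w)|\le\tfrac15\qquad\text{for all }z\in\Z .
\end{equation}

\step{3}{Concentration.}
Fix $z$, and regard a component of $\Psi(w+z)$ as a function $\Phi$ on $\Sigma^n$. Let $\mathfrak h(a,a')$ be the proportion of coordinates in which $a,a'\in\Sigma^n$ differ. Then
\[
|\Phi(a)-\Phi(a')|\le|I|\,\omega\big(|I|\mathfrak h(a,a')\big)+2\sup_{|E|\le|I|\mathfrak h(a,a')}\int_E\gamma_0\dd t\le\tfrac1{20}+C\,\mathfrak h(a,a'),
\]
with $C$ independent of $n$ and $z$. The function $\Phi_C(a)=\min_{a'}\{\Phi(a')+C\mathfrak h(a,a')\}$ satisfies $\Phi-\frac1{20}\le\Phi_C\le\Phi$. It changes by at most $C/n$ when one coordinate changes.

A function of $n$ independent variables with this last property has variance at most $C^2/(4n)$, by the Efron--Stein inequality \cite[Corollary 3.2]{BLM}. Chebyshev's inequality now gives
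\begin{equation}\label{conc}
\mathbb P\big(|\Psi(w+z)-\E\Psi(w+z)|>\tfrac15\big)\to0\qquad\text{as }n\to\infty .
\end{equation}

\step{4}{Uniformity in $z$.}
Let $o(t,r)$ be the supremum of $|H(t,\xi,y)-H(t,\xi',y)|$ over all $y$ and all $\xi,\xi'\in\Sigma+K$ with $\|\xi-\xi'\|\le r$. It is measurable in $t$ and at most $2\gamma_0(t)$. It tends to $0$ with $r$, by total boundedness and the compactness of $\Sigma+K$. If $z,z'\in\Z$ and $\|z-z'\|_\infty\le r$, then every $\Sigma$-valued step function $w$ satisfies
\[
|\Psi(w+z)-\Psi(w+z')|\le\int_Io(t,r)\dd t+|I|\,\omega(|I|r).
\]
Choose $r>0$, independently of $n$, so that the right side is at most $\frac15$. Take a finite $r$-net of $\Z$ containing $0$. For large $n$, \eqref{conc} gives a realization of $w$ for which $\Psi(w+z')$ is within $\frac15$ of its mean at every point $z'$ of the net. With \eqref{means}, this yields $|\Psi(w+z)-\Psi(w)|\le\frac45$ for all $z\in\Z$.
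\end{proof}

\begin{theorem}\label{all}
Assume (H0)--(H4). For all targets and all $\varepsilon>0$ there is $u\in\D$ such that any two mild solutions $x,x'$ for $u$ satisfy
\[
\max_k\|x(t_{k+1})-\zeta_k\|<\varepsilon,\qquad\|x-x'\|_\infty<\varepsilon .
\]
In particular, \eqref{sys} is strongly approximately controllable.
\end{theorem}
\begin{proof}
Mild solutions exist for all controls by Theorem \ref{exist}. For a mild solution $x$, let $v$ be the function in \eqref{fix}. Call $a\in J$ \emph{good} if for every $\delta>0$ there is $u\in\D$, supported in $(0,a)$, with the following property. Whenever $x,x'$ are mild solutions for controls in $\D$ that agree with $u$ on $[0,a]$,
\begin{equation}\label{good}
\big\|L\big[\one_{[0,a]}(F(x)-F(x'))\big]\big\|_\infty\le\delta,\qquad\|v(t_{k+1})-e_k\|\le\delta\ \text{ whenever }t_{k+1}\le a .
\end{equation}
If $T$ is good, then \eqref{fix} and \eqref{kap} give $\|x(t_{k+1})-\zeta_k\|\le\delta+\kappa(\delta)$ and $\|x-x'\|_\infty\le\delta+2\kappa(\delta)$, which proves the theorem.

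The point $0$ is good. Step (1) shows that the supremum of the good points is good, and Steps (2)--(4) show that this supremum is $T$. For a given $\delta$, we take $\lambda$ and $k_1,\dots,k_q$ from Lemma \ref{comp}.

\step{1}{A limit $b$ of a strictly increasing sequence of good points is good.}
Given $\delta$, choose a good $a\in(b-\lambda,b)$ such that $(a,b)$ contains no $t_j$ or $\tau_j$. Take $u$ as in \eqref{good}. By Lemma \ref{comp}(i), the first inequality in \eqref{good} holds on $[0,b]$ with $2\delta$ in place of $\delta$.

The second inequality needs attention only if $b=t_{k+1}$ for some $k$. If $\tau_k=t_{k+1}$, then $v(b)=0=e_k$. Otherwise $(a,b)\subset(\tau_k,t_{k+1})$. Fix a mild solution $\bar x$ for $u$, with associated function $\bar v$. By Lemma \ref{point}, choose $u'\in\D((a,b))$ with $\|\bar v(b)+y_{u'}(b)-e_k\|\le\delta$. For any control that agrees with $u+u'$ on $[0,b]$ and any corresponding mild solution,
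\[
v(b)=\bar v(b)+y_{u'}(b)+L\big[\one_{[0,b]}(F(x)-F(\bar x))\big](b).
\]
Hence $\|v(b)-e_k\|\le3\delta$, and $b$ is good.

\step{2}{Starting from a good point $a<T$.}
We look for a larger good point. If $a\in[t_k,\tau_k)$, every $b\in(a,\tau_k)$ is good, because $F$ vanishes on $(a,b]$.

Let now $a\in[\tau_k,t_{k+1})$. By (W) there is $b\in(a,t_{k+1})$ with $\varrho^+\le a$ a.e. on $(a,b)$. We show that $b$ is good. Given a small $\delta>0$, take $u$ as in \eqref{good} and fix a mild solution $\bar x$ for $u$. We may assume $\lambda<b-a$. Put $a'=a+\lambda$ and $I=(a',b)$.

If $x,x'$ are mild solutions for controls in $\D$ that agree with $u$ on $[0,a']$, then \eqref{good}, Lemma \ref{comp}(i) and \eqref{kap} give
\begin{equation}\label{past}
\big\|L\big[\one_{[0,a']}(F(x)-F(x'))\big]\big\|_\infty\le2\delta,\qquad\sup_{[0,a']}\|x-\bar x\|\le\delta_1:=2\delta+2\kappa(\delta).
\end{equation}
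Since $\varrho^+<a'$ a.e. on $I$, there are $R_0>0$ and a set $E_0$ with $|E_0|\le\lambda$ such that
\begin{equation}\label{far}
\varrho(t,\xi)\le a'\qquad\text{for }t\in I\setminus E_0,\ \|\xi\|>R_0 .
\end{equation}

\step{3}{Choice of the control on $I$.}
The set
\[
\Z=\big\{(v+S[v])|_{\bar I}:v\in L\B u+\K\big\}
\]
is compact in $\CC(\bar I;\X)$. For $y\in\LL^0(I;\X)$, let $y^\circ$ equal $y$ on $I$ and $\bar x$ on $J\setminus I$. For $t\in I$ put
\[
N(y)(t)=G(t,y(t),\bar x,y^\circ),\qquad H(t,\xi,y)=\big(\langle G(t,\xi,\bar x,y^\circ),k_i(t)\rangle\big)_{i\le q}.
\]
The function $N(y)$ is weakly measurable, hence strongly measurable since $\X$ is separable. By (H4), $H$ satisfies the hypotheses of Lemma \ref{dither}, with constant multiples of $\gamma$ and $\omega$.

Apply that lemma with $R=R_0+1+\sup_{z\in\Z}\|z\|_\infty$, and let $w$ be the resulting step function. As $\Z$ is compact, the function $y\mapsto\sup_{z\in\Z}|\Psi(y+z)-\Psi(w)|$ is continuous on $\LL^0(I;\X)$. Theorem \ref{dense} therefore gives $u'\in\D(I)$ and a set $E_1$ with $|E_1|\le\lambda$ such that
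\begin{equation}\label{real}
\sup_{z\in\Z}|\Psi(y_{u'}+z)-\Psi(w)|<1,\qquad\|y_{u'}-w\|\le1\ \text{ on }I\setminus E_1 .
\end{equation}

\step{4}{The point $b$ is good.}
Let $x$ be any mild solution for a control in $\D$ that agrees with $u+u'$ on $[0,b]$. The values $v(t_1),\dots,v(t_k)$ equal those of $L\B u+LF(x)$, and $LF(x)\in\K$. Hence $x|_I=y_{u'}+z$ for some $z\in\Z$. By \eqref{real} and Lemma \ref{comp}(ii),
\[
\big\|L\big[\one_I(N(x|_I)-N(w))\big]\big\|_\infty\le\delta .
\]
For $t\in I\setminus(E_0\cup E_1)$ we have $\|x(t)\|>R_0$. So \eqref{far}, \eqref{past} and (H4)(i) give
\[
\|F(t,x)-N(x|_I)(t)\|\le\omega((1+T)\delta_1).
\]
Using Lemma \ref{comp}(i) on $E_0\cup E_1$, we obtain
\[
\big\|L\big[\one_I(F(x)-N(w))\big]\big\|_\infty\le\delta_2:=2\delta+\|L\|\,T^{1/p}\,\omega((1+T)\delta_1).
\]
The function $N(w)$ does not depend on $x$. With \eqref{past}, the first inequality in \eqref{good} thus holds for $b$ and $u+u'$, with the bound $2\delta+2\delta_2$. This bound tends to $0$ with $\delta$. The second inequality is unchanged, since $(a,b]$ contains no $t_j$. Hence $b$ is good.
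\end{proof}

We now show that the condition on the delay is sharp. Call $f:J\times\X\times\mathfrak B_\nu\to\X$ \emph{admissible} if
\begin{itemize}
\item $f(t,\xi,\phi)$ is strongly measurable in $t$ and continuous in $\xi$;
\item it is uniformly continuous in $\phi$, uniformly with respect to $(t,\xi)$;
\item it vanishes for $t\notin J_0$, and its norm is bounded by some $\gamma\in\LL^p(J)$, where $p\in(1/\alpha,\infty)$ is fixed.
\end{itemize}

\begin{theorem}[The delay criterion]\label{crit}
Assume (H0), (H1) and (H3). Let $\mathfrak B=\mathfrak B_\nu$ and $\rho(t,\phi)=\varrho(t,\phi(0))$, where $\varrho$ is continuous and $\varrho(t,\xi)\le t$.
\begin{enumerate}
\item[(a)] If $\varrho^+$ satisfies (W), then \eqref{sys} is strongly approximately controllable for every admissible $f$.
\item[(b)] Suppose that $\varrho^-$ violates (W) at some $\tau\in[\tau_k,t_{k+1})$. Then there is an admissible $f$ such that every control $u\in\LL^p(J;\UU)$ has two mild solutions with $\|x(t_{k+1})-x'(t_{k+1})\|\ge1$.
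\item[(c)] Suppose that $t-\varrho(t,\xi)$ is a nondecreasing function of $\|\xi\|$ for each $t$. Then \eqref{sys} is strongly approximately controllable for every admissible $f$ if and only if $\varrho^-$ satisfies (W).
\end{enumerate}
\end{theorem}
\begin{proof}
For admissible $f$, (H2) follows from the continuity of $(s,x)\mapsto\tilde x_s$. By this continuity and \eqref{phase}, the function $G(t,\xi,x,y)=f(t,\xi,\tilde x_{\varrho(t,\xi)})$ satisfies all of (H4) except possibly (iii). So (a) follows from Theorem \ref{all}. In (c) we have $\varrho^+=\varrho^-$, so (c) follows from (a) and (b). It remains to prove (b).

\step{1}{An infinite chain of time sets.}
Choose unit vectors $\xi_0\in\X$ and $x^*\in\X^*$ with $\langle\xi_0,x^*\rangle=1$. The analytic function $P_0(t)=\langle P(t)\xi_0,x^*\rangle$ is positive on some interval $(0,d]$, so its zeros are isolated. Put $t^*=t_{k+1}$ and choose $\sigma_0\in(\tau,\min\{t^*,\tau+d\})$.

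The set $\{\varrho^->\tau\}$ meets every right neighbourhood of $\tau$ in positive measure. We can therefore choose $\sigma_n\downarrow\tau$ such that, with $I_n=(\sigma_{n+1},\sigma_n)$, each set
\[
E_n=\{t\in I_n:\varrho^-(t)\ge\sigma_{n+1}\},\qquad n\ge0,
\]
has positive measure. Let $\chi_0(t)=\one_{E_0}(t)\operatorname{sign}P_0(t^*-t)$ and $\chi_n=\one_{E_n}$ for $n\ge1$. Put
\[
q_j(t)=\langle Q(\chi_j\xi_0)(t),x^*\rangle,\qquad b_{0j}=|q_j(t^*)|,\qquad b_{ij}=\int_{I_i}|q_j(t)|\dd t\quad(i\ge1).
\]
Then $q_0(t^*)=b_{00}>0$. For $i\ge1$ we have $q_i\ge0$ on $I_i$ and $b_{ii}>0$, while $q_j=0$ on $I_i$ for $j<i$.

Set $a_0=1/b_{00}$. Choose $a_j\in(0,1/j]$ recursively so that $a_jb_{ij}\le2^{i-j}a_ib_{ii}/(i+2)$ for all $i<j$. Then
\begin{equation}\label{tail}
\sum_{j>i}a_jb_{ij}\le\frac{a_ib_{ii}}{i+2},\qquad i\ge0 .
\end{equation}

\step{2}{The nonlinearity.}
Let $\vartheta(r)=r$. For use in Remark \ref{nonuniq}, we also allow $\vartheta=\arctan$. For $i\ge1$ put
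\[
N_i=\frac{\pi(i+2)}{a_ib_{ii}},\qquad\ell_i(x)=\int_{I_i}\vartheta(\langle x(s),x^*\rangle)\dd s .
\]
Define $f=0$ for $t\notin\bigcup_nE_n$, and for $t\in E_n$ let
\[
f(t,\xi,\phi)=a_n\chi_n(t)\sin\Big(N_{n+1}\int_{I_{n+1}}\vartheta\big(\langle\phi(s-\varrho(t,\xi)),x^*\rangle\big)\dd s\Big)\,\xi_0 .
\]
Here $s-\varrho(t,\xi)\in[-T,0]$ by the definition of $E_n$. The function $f$ is bounded. It is measurable in $t$ and continuous in $\xi$, because translations are continuous in $\LL^1$. Its modulus of continuity in $\phi$ is at most $\sup_na_n\min\{2,N_{n+1}e^{\nu T}r\}$, which tends to $0$ with $r$ since $a_n\to0$. Thus $f$ is admissible, and
\begin{equation}\label{Fbad}
F(t,x)=\sum_{n\ge0}a_n\chi_n(t)\sin\big(N_{n+1}\ell_{n+1}(x)\big)\,\xi_0 .
\end{equation}

\step{3}{Two solutions for each control.}
Fix $u$. For a sequence $c=(c_n)_{n\ge0}$ in $[-1,1]$, let $x^c=v^c+S[v^c]$, where $v^c=L(\B u+\sum_nc_na_n\chi_n\xi_0)$. The map $c\mapsto x^c\in\PC$ is continuous for the product topology, and
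\begin{equation}\label{xc}
\langle x^c(t),x^*\rangle=\langle x^0(t),x^*\rangle+\sum_jc_ja_jq_j(t),\qquad t\in(\tau_k,t^*].
\end{equation}
In particular, $\ell_i(x^c)$ depends only on the $c_j$ with $j\ge i$. By \eqref{fix} and \eqref{Fbad}, $x^c$ is a mild solution if
\begin{equation}\label{chain}
c_{i-1}=\sin\big(N_i\ell_i(x^c)\big)
\end{equation}
for all $i\ge1$.

The values in \eqref{xc} lie in a bounded interval, on which $\lambda\le\vartheta'\le1$ for some $\lambda>0$. Choose $i_0\ge0$ with $\lambda(i+2)\ge2$ for all $i>i_0$. For $\vartheta(r)=r$ we take $\lambda=1$ and $i_0=0$. If $i>i_0$, $c_i=1$ and $c_i'=-1$, then \eqref{xc}, \eqref{tail} and the mean value theorem give
\begin{equation}\label{sweep}
N_i\big(\ell_i(x^c)-\ell_i(x^{c'})\big)\ge2N_ia_ib_{ii}\Big(\lambda-\frac1{i+2}\Big)\ge2\pi .
\end{equation}

Fix $n>i_0$. For $r\in[-1,1]$ put $c_j(r)=0$ for $j>n$ and $c_n(r)=r$, and define $c_{n-1}(r),\dots,c_0(r)$ successively by \eqref{chain}. These are continuous functions of $r$. Suppose that $i_0<i\le n$ and that $c_i(\cdot)$ takes both values $\pm1$. By \eqref{sweep}, the range of $r\mapsto N_i\ell_i(x^{c(r)})$ contains a closed interval of length $2\pi$. Hence $c_{i-1}(\cdot)$ also takes both values $\pm1$.

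By downward induction, there are two sequences that satisfy \eqref{chain} for $i\le n$ and have $c_{i_0}=1$ and $c_{i_0}=-1$, respectively. Letting $n\to\infty$ and using compactness, we obtain sequences $c^\pm$ that satisfy \eqref{chain} for all $i\ge1$, with $c^\pm_{i_0}=\pm1$. The mild solutions $x^{c^+}$ and $x^{c^-}$ are distinct, because their forcing terms differ on $E_{i_0}$. For $\vartheta(r)=r$ we have $i_0=0$, and \eqref{xc} and \eqref{tail} give
\[
\langle x^{c^+}(t^*)-x^{c^-}(t^*),x^*\rangle\ge2a_0b_{00}\big(1-\tfrac12\big)=1 .\qedhere
\]
\end{proof}

\begin{rem}\label{nonuniq}
Take $\varrho(t,\xi)=t$ and $\tau=\tau_m$ in the construction above. Then $f$ does not depend on $\xi$, so it has the form considered in \cite{AMD}. With $\vartheta(r)=r$, every control leaves two final states at distance at least $1$. Thus the hypotheses of \cite[Theorem 4.3]{AMD} do not imply that all solutions can be steered, whatever the linear part.

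With $\vartheta=\arctan$, every control still has at least two mild solutions. Now, however, $|\ell_{n+1}(y)-\ell_{n+1}(y')|\le\pi\,d_{[0,t]}(y,y')$ for $t\in E_n$. Hence \eqref{Fbad} satisfies (H4), with $G$ depending only on $(t,y)$ and with the constant $-1$ as the function $\varrho$ of (H4). Theorem \ref{all} applies. So the set of mild solutions can be made arbitrarily thin, although no control reduces it to one solution.
\end{rem}

\begin{rem}
For a delay that is not monotone in $\|\xi\|$, it may happen that $\varrho^-$ satisfies (W) and $\varrho^+$ does not. Theorem \ref{crit} does not decide this case.
\end{rem}

\section{Application}\label{application}

\begin{Ex}
Let $0<\alpha<1$ and $1\le q<\infty$, and let $\|\cdot\|$ be the norm of $\X=\LL^q(0,\pi)$. For a scalar control $u$ and $\eta\in(0,\pi)$, consider
\begin{equation}\label{ex}
\left\{
\begin{aligned}
\partial_t^\alpha z(t,\eta)&=\partial_\eta^2z(t,\eta)+\eta\,u(t)+g_0(z(t,\eta))\\
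&\quad+g_1\Big(\int_{-\infty}^0e^\theta z\big(t-\sigma_1(\|z(t)\|)+\theta,\eta\big)\dd\theta\Big)\\
&\quad+\int_{-\infty}^0e^\theta g_2\big(z(t-\sigma_2(\|z(t)\|)+\theta,\eta)\big)\dd\theta,\qquad t\in J_0,\\
z(t,\eta)&=\|z(t_k)\|^2z(t_k,\eta),\qquad t\in(t_k,\tau_k],\ k=1,\dots,m,
\end{aligned}
\right.
\end{equation}
with Dirichlet boundary conditions and an initial history $\psi\in\mathfrak B_1$. The functions $g_i:\R\to\R$ are bounded and continuous, and $g_1,g_2$ are uniformly continuous. The delays $\sigma_1,\sigma_2:[0,\infty)\to[0,\infty)$ are continuous. The nonlinear terms are set equal to zero outside $J_0$.
\end{Ex}

\noindent\textbf{Step 1:} \emph{The linear part.}
The Dirichlet Laplacian generates a $\CC_0$-semigroup on $\X$. Its resolvent is an integral operator with continuous kernel, so (H1) holds. Let $\UU=\R$ and $\B v=vb$, where $b(\eta)=\eta$. For $t>0$,
\[
(\T(t)b)(\eta)=\sum_{n\ge1}\frac{2(-1)^{n+1}}{n}\,e^{-n^2t}\sin n\eta .
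\]
If $x^*\in\X^*$ annihilates all these functions, uniqueness for Dirichlet series shows that all sine coefficients of $x^*$ vanish. Hence $x^*=0$, and (H0) holds.

\medskip
\noindent\textbf{Step 2:} \emph{Abstract formulation and controllability.}
The impulses satisfy (H3). Composition with $g_i$ is a bounded continuous map of $\X$. For $i=1,2$ it is uniformly continuous, since $|g_i(r)-g_i(r')|\le\varepsilon+C_\varepsilon|r-r'|$ for every $\varepsilon>0$. So the terms containing $g_0$ and $g_1$ form an admissible nonlinearity, with $\varrho(t,\xi)=t-\sigma_1(\|\xi\|)$.

The last term is $G_2(t,z(t),z)$, where
\[
G_2(t,\xi,y)=\one_{J_0}(t)\,\Phi_y\big(t-\sigma_2(\|\xi\|)\big),\qquad\Phi_y(s)=\int_{-\infty}^se^{r-s}g_2(\tilde y(r))\dd r .
\]
For $s\le t$ and every $\varepsilon>0$,
\[
\|\Phi_y(s)-\Phi_{y'}(s)\|\le\int_0^t\|g_2(y(r))-g_2(y'(r))\|\dd r\le\varepsilon+C'_\varepsilon\,d_{[0,t]}(y,y').
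\]
The functions $\Phi_y$ are uniformly bounded and uniformly Lipschitz on $(-\infty,T]$, and they all coincide on $(-\infty,0]$. By the Arzel\`a--Ascoli theorem, the functions $\langle\Phi_y,x^*\rangle$ form a totally bounded set in the supremum norm for each $x^*\in\X^*$.

Taking $\rho(t,\phi)=t$ and absorbing both delays into $f$, we can write \eqref{ex} in the form \eqref{sys}. By the above, the resulting $F$ satisfies (H2) and all of (H4) except possibly (iii). Theorem \ref{track} therefore gives approximate controllability of \eqref{ex}, with tracking in measure, for arbitrary continuous $\sigma_1$ and $\sigma_2$.

If in addition $\liminf_{r\to\infty}\sigma_1(r)>0$, then $\varrho^+$ satisfies (W). By Theorem \ref{all}, one smooth scalar control then steers all mild solutions near the targets, with no further condition on $\sigma_2$. Both conclusions include the orders $\alpha\le\frac12$ and the non-reflexive space $\LL^1(0,\pi)$, and the impulses are neither bounded nor compact.

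\begin{thebibliography}{99}
\bibitem{AFW} W. G. Aiello, H. I. Freedman and J. Wu, Analysis of a model representing stage-structured population growth with state-dependent time delay, \emph{SIAM J. Appl. Math.} \textbf{52} (1992), 855--869.
\bibitem{AMD} S. Arora, M. T. Mohan and J. Dabas, Approximate controllability of fractional order non-instantaneous impulsive functional evolution equations with state-dependent delay in Banach spaces, arXiv:2106.02939.
\bibitem{Ba} E. G. Bajlekova, \emph{Fractional Evolution Equations in Banach Spaces}, Ph.D. thesis, Eindhoven University of Technology, 2001.
\bibitem{BG} A. E. Bashirov and N. Ghahramanlou, On partial approximate controllability of semilinear systems, \emph{Cogent Eng.} \textbf{1} (2014), 965947.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{Da} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007), rnm124.
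\bibitem{Day} M. M. Day, Amenable semigroups, \emph{Illinois J. Math.} \textbf{1} (1957), 509--544.
\bibitem{FY} K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, \emph{Appl. Anal.} \textbf{93} (2014), 1793--1810.
\bibitem{Gl} E. Glasner, On minimal actions of Polish groups, \emph{Topology Appl.} \textbf{85} (1998), 119--125.
\bibitem{HO} E. Hern\'andez and D. O'Regan, On a new class of abstract impulsive differential equations, \emph{Proc. Amer. Math. Soc.} \textbf{141} (2013), 1641--1649.
\bibitem{IJJV} L. Iannelli, K. H. Johansson, U. T. J\"onsson and F. Vasca, Averaging of nonsmooth systems using dither, \emph{Automatica} \textbf{42} (2006), 669--676.
\bibitem{JAM} J. Jindal, S. Arora and M. T. Mohan, Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual, arXiv:2610.33634.
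\bibitem{Ke} T. D. Ke, Controllability for semilinear functional differential equations without uniqueness, \emph{Electron. J. Differential Equations} (2014), No. 36, 1--15.
\bibitem{Kh} A. Khapalov, Approximate controllability and its well-posedness for the semilinear reaction-diffusion equation with internal lumped controls, \emph{ESAIM Control Optim. Calc. Var.} \textbf{4} (1999), 83--98.
\bibitem{KDP} B. Kumbhakar, Deeksha and D. N. Pandey, Approximate controllability of fractional hemivariational inequalities in Banach spaces, arXiv:2408.05536.
\bibitem{M1} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, \emph{SIAM J. Control Optim.} \textbf{42} (2003), 1604--1622.
\bibitem{M2} N. I. Mahmudov, Finite-approximate controllability of evolution systems via resolvent-like operators, arXiv:1806.06930.
\bibitem{NS} K. Naito and T. I. Seidman, Invariance of the approximately reachable set under nonlinear perturbations, \emph{SIAM J. Control Optim.} \textbf{29} (1991), 731--750.
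\bibitem{PS} V. G. Pestov and F. M. Schneider, On amenability and groups of measurable maps, \emph{J. Funct. Anal.} \textbf{273} (2017), 3859--3874.
\bibitem{RT} M. Rissel and M. Tucsnak, Approximate tracking controllability of systems with quadratic nonlinearities, arXiv:2511.12634.
\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} \textbf{20} (1975), 416--418.
\bibitem{ZS} G. Zames and N. A. Shneydor, Dither in nonlinear systems, \emph{IEEE Trans. Automat. Control} \textbf{21} (1976), 660--667.
\bibitem{ZZ} S. Zamorano and E. Zuazua, Tracking controllability for finite-dimensional linear systems, arXiv:2407.18641.
\bibitem{ZJ} Y. Zhou and F. Jiao, Existence of mild solutions for fractional neutral evolution equations, \emph{Comput. Math. Appl.} \textbf{59} (2010), 1063--1077.
\bibitem{Zu} E. Zuazua, Finite dimensional null controllability for the semilinear heat equation, \emph{J. Math. Pures Appl.} \textbf{76} (1997), 237--264.
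\end{thebibliography}
\end{document}
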